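# On ε-Nets for the Eigenvalues of an Affine Family of Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\lambda_1(x)\ge\cdots\ge\lambda_n(x)$ be the eigenvalues of a real symmetric $n\times n$ matrix which depends affinely on $m$ parameters. We show that for each $k$ there is one subspace, of dimension bounded in terms of $m$ and $n/k$ only, on which the largest Ritz value is at least $\lambda_k(x)$ for every $x\in\mathbb R^m$. There is no error term and no hypothesis on the matrices. This extends the ε-net theorem from linear inequalities to linear matrix inequalities. For fixed $m$ the dimension is polynomial in $n/k$, and in the worst case it must be of order at least $(n/k)^m$. The proof diagonalizes the family by a polynomial congruence in which most columns have low degree. For rational data we obtain a randomized algorithm which globally minimizes any $\lambda_j$ over a box, up to a shift of $k$ in the index. Its running time is a function of $m$ and $n/k$ times a fixed polynomial in the input length.

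## 0. NOTATION

| Symbol | Meaning |
|---|---|
| $A>0$, $A\ge0$ | Matrix $A$ is positive definite, positive semidefinite |
| $A(x)$ | $A_0+\sum_{i=1}^m x_iA_i$, with $m\ge1$ and $A_i$ real symmetric $n\times n$ |
| $\lambda_i(x)$ | The $i$th largest eigenvalue of $A(x)$ |
| $\lambda_V(x)$ | Maximum of $v^TA(x)v$ over unit vectors $v$ in the subspace $V$ |
| $z$ | The pair $(x,\lambda)\in\mathbb R^s$, where $s=m+1$ |
| $S(z)$ | $\lambda I-A(x)$ |
| $\nu(z)$ | Number of eigenvalues of $A(x)$ greater than $\lambda$ |
| $q(z)$ | Number of eigenvalues of $A(x)$ equal to $\lambda$ |
| $h(d)$ | $\binom{d+s}{s}$, the number of monomials in $z$ of degree at most $d$ |

We write $c$ for absolute constants and $c_m$ for constants depending only on $m$. Their values may change from place to place. Vectors carry the Euclidean norm and matrices the operator norm.

## 1. INTRODUCTION

Many methods for the problem

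$$\lambda^*=\inf_{x\in\mathbb R^m}\lambda_1(x) \tag{1.1}$$

replace $A(x)$ by a smaller matrix. Fan and Nekooie [5] compress the family to the eigenvectors of the $q$ largest eigenvalues at the current point. When the compressed family satisfies an optimality condition, they conclude that

$$\lambda_q(x)\le\lambda^*\le\lambda_1(x). \tag{1.2}$$

They also give a local algorithm, which needs the multiplicity at the solution as an input. Their subspace moves with $x$, and it need not describe the family at distant points.

We ask whether one small subspace can serve for all $x$. Precisely, given $k$, we seek $V$ such that

$$\lambda_k(x)\le\lambda_V(x)\le\lambda_1(x)\qquad\text{for all }x\in\mathbb R^m. \tag{1.3}$$

The second inequality always holds. The first says that wherever $S(z)$ is positive semidefinite on $V$, the full matrix $S(z)$ has fewer than $k$ negative eigenvalues.

For diagonal matrices, (1.1) is a linear program and (1.3) is the ε-net theorem of Haussler and Welzl [8] for halfspaces. It suffices to let $V$ be spanned by $c_m(n/k)\log(2n/k)$ random coordinate vectors. Sampling of this kind underlies Clarkson's algorithms for linear programs in few variables [3].

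For general matrices there is no finite list of constraints to sample. Moreover, it can happen that $\lambda_1(x)=\lambda_k(x)=\sqrt{1+\|x\|^2}$ for all $x$. Then no maximum of finitely many linear cuts can replace $\lambda_V$ in (1.3), and $V$ must contain an exact eigenvector of every $A(x)$.

The earlier reductions known to us are of a different kind. The subspace methods in [10, 17] interpolate eigenvectors at selected points, and enlarge the subspace as more accuracy is required. The sketches of Bluhm and Stilck França [2] have a dimension which depends on a margin of infeasibility. Exact methods [9, 15] need no margin, but the exponent of $n$ in their running times grows with $m$. We know of no earlier bound for (1.3) in terms of $m$ and $n/k$ alone.

In Section 2 we show that the eigenvalue count $\nu(z)$ is the number of violated inequalities in a list of $n$ scalar polynomial inequalities, most of which have low degree. This list can be sampled. In Section 3 we obtain (1.3), together with a smaller subspace that detects all eigenvalue clusters of a given size. Section 4 gives a global algorithm. Section 5 shows that the nearly linear bound of the diagonal case is false in general. Proofs are in the Appendix.

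## 2. A DIAGONAL FORM

The polynomial $\det S(z)$ has degree $n$ and is in general irreducible. Symmetric elimination diagonalizes $S(z)$ by a polynomial congruence (see, e.g., [16]), but the degrees of the columns grow with the number of elimination steps. The next result shows that high degrees can be confined to a small fraction of the columns.

**THEOREM 2.1.** *Let $a=2^{m+3}$. There are nonzero polynomial vectors $u_1,\ldots,u_n:\mathbb R^s\to\mathbb R^n$ such that*

$$u_i^TSu_t\equiv0\quad(i\ne t),\qquad \deg u_t<(n/t)^a. \tag{2.1}$$

*The polynomials $g_t=u_t^TSu_t$ are nonzero. At every point where none of them vanishes,*

$$\nu(z)=\#\{t:g_t(z)<0\}. \tag{2.2}$$

The proof compares numbers of equations and unknowns, as in Siegel's lemma. Repeated use of that lemma to construct an orthogonal basis is known in the arithmetic theory of quadratic forms [6], and related counts occur in linearization methods for the minimum rank problem [11]. The feature needed here is that the degree bound depends only on $m$ and $n/t$.

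**THEOREM 2.2.** *Let $0<\eta\le1$ and $N=\lceil c\,sa\,\eta^{-2}\log(2/\eta)\rceil$, with $c$ sufficiently large. Draw $t_1,\ldots,t_N$ independently and uniformly from the integers in $(\eta n/2,n]$, and define*

$$\widehat\nu(z)=\frac nN\,\#\{l:g_{t_l}(z)<0\}.$$

*Each $u_{t_l}$ has degree less than $(2/\eta)^a$. With probability at least $3/4$,*

$$|\widehat\nu(z)-\nu(z)|\le\eta n \tag{2.3}$$

*holds simultaneously at all $z$ where $\det S$ and the sampled polynomials are nonzero.*

Thus, up to $\eta n$ in the index, the whole spectrum of the family is described by polynomials whose number and degrees depend only on $m$ and $\eta$.

## 3. A FIXED SUBSPACE

Taking the span of the coefficient vectors of the sampled $u_t$ gives our main result.

**THEOREM 3.1.** *For every affine family $A(x)$ and every $1\le k\le n$, there is a subspace $V$ which satisfies (1.3) and has*

$$\dim V\le(4n/k)^{c\,m2^m}.$$

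For instance, if $k=\lceil n/100\rceil$, the dimension is bounded by a function of $m$ alone, however large the matrices are and however closely their eigenvalues approach one another.

If $X\subset\mathbb R^m$ is any set and $\widehat x$ minimizes $\lambda_V$ over $X$, then

$$\lambda_k(\widehat x)\le\lambda_V(\widehat x)\le\inf_{x\in X}\lambda_1(x)\le\lambda_1(\widehat x).$$

This has the form (1.2), with the index prescribed and with one subspace for all $X$. Since (1.3) holds for all $x$, it also applies to every family $A_0+\sum_i f_i(\omega)A_i$, with arbitrary real functions $f_i$.

The exponent in Theorem 3.1 is large. It drops to $m+1$ if we only wish to detect clusters, which are the objects used in [5].

**THEOREM 3.2.** *Let $1\le k\le n$ and $r=n/k$. There is a subspace $V$ with*

$$\dim V\le c_m\,r^{m+1}\log^{m+2}(2r)$$

*and the following property. For every $x$ and every $1\le i\le n-k+1$, it contains a unit vector $v$ such that*

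$$\|A(x)v-\mu v\|\le\lambda_i(x)-\lambda_{i+k-1}(x),\qquad \mu=\tfrac12[\lambda_i(x)+\lambda_{i+k-1}(x)]. \tag{3.1}$$

*Consequently, for every integer $\ell\ge1$ with $\ell k\le n$,*

$$\lambda_V(x)\ge\lambda_{\ell k}(x)-\frac{\lambda_1(x)-\lambda_{\ell k}(x)}{3^\ell-1}. \tag{3.2}$$

In particular, this subspace contains an exact eigenvector for each eigenvalue of multiplicity at least $k$ of each $A(x)$.

## 4. A GLOBAL ALGORITHM

In this section the data are rational, and $L$ is the length of the input, with all matrix entries listed.

Multiple eigenvalues occur at points excluded from (2.3). To reach them, choose $w\in\mathbb R^s$ such that

$$w_sI-\sum_{i=1}^m w_iA_i>0 \tag{4.1}$$

and such that the highest degree part of each sampled polynomial is nonzero at $w$. Define

$$\widehat\nu_\pm(z)=\lim_{\tau\downarrow0}\widehat\nu(z\pm\tau w),\qquad \widehat q(z)=\widehat\nu_-(z)-\widehat\nu_+(z).$$

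We will see that $\widehat\nu_+$ estimates $\nu$, and $\widehat q$ estimates the multiplicity $q$, at every point. Let $X$ be a nonempty compact box, and let $j,k\ge1$ with $j+k\le n$.

**ALGORITHM 4.1.**

*Step 0:* Set $\eta=k/(5n)$.

*Step 1:* Compute the vectors $u_t$ of Theorem 2.1 for $t>\eta n/2$, in decreasing order of $t$. Use lattice reduction to choose solutions with small integer coefficients.

*Step 2:* Draw the sample of Theorem 2.2, and choose $w$.

*Step 3:* Find a point $(\widehat x,\widehat\lambda)$ which minimizes $\lambda$ over the closure of

$$\Sigma=\{(x,\lambda):x\in X,\ \widehat\nu_+(x,\lambda)\le j-1+k/5\}.$$

*Step 4:* Compute a finite set $Z\subset\mathbb R^s$ which meets every connected component of every level set of $\widehat q$.

**THEOREM 4.1.** *Algorithm 4.1 takes at most $F(m,\lceil n/k\rceil)L^c$ bit operations, for a computable function $F$. Its output consists of exactly represented real algebraic numbers. With probability at least $3/4$, the following all hold.*

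*(a) $\lambda_{j+k}(\widehat x)\le\widehat\lambda\le\min_{x\in X}\lambda_j(x)$.*

*(b) A point $\widehat z\in Z$ with largest $\widehat q$ satisfies $q(\widehat z)>\max_z q(z)-k$.*

*(c) Suppose that (1.1) has a minimizer $x^*$, and put $z^*=(x^*,\lambda^*)$. Suppose also that $q(z)\le q(z^*)-k$ for all $z\ne z^*$ near $z^*$. Then a point of $\{z\in Z:S(z)\ge0\}$ with least $\lambda$ solves (1.1) exactly. It can be selected within the same time bound.*

**REMARK 1.** For $j>1$ the problem in (a) is in general nonconvex. Without the shift $k$ it contains the maximum feasible subsystem problem for linear inequalities, which is W[1]-hard with respect to $m$ [7]. Hence an exact algorithm for it with running time $F(m)L^c$ is not to be expected.

**REMARK 2.** Part (c) treats a robust form of the case, noted in [5, Remark 1], in which the multiplicity constraint alone determines the solution. Neither the multiplicity nor a starting point is required.

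**REMARK 3.** The constants are large, and we make no claim of practical efficiency. We also do not prove that every instance of (1.1) can be solved exactly in time $F(m)L^c$. Clarkson's passage from a net to an exact solution uses a finite list of exact constraints, and in (2.2) that list includes the $g_t$ of high degree.

## 5. AN EXAMPLE

Let $\kappa\ge1$ and $k>(m+2)^2\kappa^{m+1}$ be integers, and put $p=(\kappa+2)k$. With $\widetilde x=(1,x_1,\ldots,x_m)^T$, define

$$T(x)=\begin{bmatrix}0&\widetilde x^T\\ \widetilde x&0\end{bmatrix}\otimes I_p.$$

Let $B$ be a $(p-k)\times(m+2)p$ matrix of full rank. Let $A(x)$ be the compression of $T(x)$ to $W=\ker B$, written in an orthonormal basis. Its size $n$ satisfies

$$n/k=(m+1)(\kappa+2)+1.$$

**THEOREM 5.1.** *This family has $\lambda_1(x)=\lambda_k(x)=\sqrt{1+\|x\|^2}$. For almost every $B$, each subspace $V$ with $\lambda_V\equiv\lambda_1$ has dimension greater than $\kappa^m$.*

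Hence, for fixed $m$, the subspaces in Theorems 3.1 and 3.2 need dimension of order at least $(n/k)^m$ in the worst case. The exponent in Theorem 3.2 is therefore within one of the best possible. The best exponent in Theorem 3.1 remains open.

## APPENDIX

*Proof of Theorem 2.1.* Put $\delta_t=\lceil(n/t)^a\rceil$ and $d_t=\delta_t-1$. We construct $u_n,u_{n-1},\ldots,u_1$ in this order, with $\deg u_t\le d_t$.

Suppose that the $u_i$ with $i>t$ have been chosen. A polynomial vector $u$ of degree at most $d_t$ has $nh(d_t)$ coefficients. The polynomial $u_i^TSu$ has degree at most $d_t+\delta_i$, so its vanishing imposes at most $h(d_t+\delta_i)$ homogeneous linear equations on them.

For $i>t$ we have $\delta_i/\delta_t\le\min\{1,2(t/i)^a\}$. By convexity, $(1+y)^s\le1+(2^s-1)y$ for $0\le y\le1$. Therefore

$$\frac{h(d_t+\delta_i)}{h(d_t)}=\prod_{l=1}^s\left(1+\frac{\delta_i}{d_t+l}\right)\le\left(1+\frac{\delta_i}{\delta_t}\right)^s\le1+2(2^s-1)\left(\frac ti\right)^a. \tag{A.1}$$

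Comparison with an integral gives

$$\sum_{i>t}(t/i)^a\le\frac t{a-1}. \tag{A.2}$$

Since $a=2^{s+2}$, the total number of equations is at most

$$\left(n-t+\frac{2(2^s-1)t}{a-1}\right)h(d_t)\le\left(n-\frac t2\right)h(d_t).$$

The solution space thus has dimension at least $th(d_t)/2>0$. Let $u_t$ be any nonzero solution. This proves (2.1).

The set where $S(z)>0$ is open and nonempty, so it contains a point where $u_t\ne0$. There $g_t>0$, and hence $g_t\not\equiv0$.

With $U=[u_1\ \cdots\ u_n]$ we have $U^TSU=\operatorname{diag}(g_1,\ldots,g_n)$. If no $g_t(z)$ is zero, then $U(z)$ is nonsingular. Since $\nu(z)$ is the number of negative eigenvalues of $S(z)$, Sylvester's law of inertia gives (2.2). ∎

We use two standard results for sampling.

**FACT A.1** [14, Theorem 6.2.1]. *A list of $M$ real polynomials of degree at most $D\ge1$ in $v\ge2$ variables takes at most $(50DM)^v$ sign patterns in $\{-,0,+\}^M$.*

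**FACT A.2** [18]. *Suppose that a family of subsets of a finite probability space cuts out at most $\Pi$ subsets of any $2N$ points, and that $N\ge2/\epsilon^2$. With probability at least $1-4\Pi e^{-\epsilon^2N/8}$, the frequency of every member of the family in $N$ independent draws is within $\epsilon$ of its probability.*

*Proof of Theorem 2.2.* Let $J$ be the set of integers in $(\eta n/2,n]$, and put $D=(2/\eta)^a$. For $t\in J$ we have $\deg u_t<D$ and $\deg g_t\le3D$.

Apply Fact A.2 with $\epsilon=\eta/2$ to the sets $\{t\in J:g_t(z)<0\}$, $z\in\mathbb R^s$. By Fact A.1, the probability of failure is at most

$$4(300DN)^se^{-\eta^2N/32}.$$

This is at most $1/4$ for the stated $N$.

At most $\eta n/2$ indices lie outside $J$. Hence the proportions of negative $g_t(z)$ in $J$ and in $\{1,\ldots,n\}$ differ by at most $\eta/2$. By (2.2), inequality (2.3) holds on the dense set where no $g_t$ vanishes. Both $\nu$ and $\widehat\nu$ are locally constant where $\det S$ and the sampled polynomials are nonzero, so (2.3) holds there too. ∎

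*Proof of Theorem 3.1.* Take $\eta=k/(2n)$ and a sample satisfying (2.3). Let $V$ be spanned by the coefficient vectors of $u_{t_1},\ldots,u_{t_N}$. Then

$$\dim V\le N\left[(4n/k)^a+1\right]^s\le(4n/k)^{c\,m2^m}.$$

Suppose that (1.3) fails. By continuity, the set

$$\{(x,\lambda):\lambda_V(x)<\lambda<\lambda_k(x)\}$$

is open and nonempty. It therefore contains a point $z$ at which (2.3) applies. There $\nu(z)\ge k$, so $\widehat\nu(z)\ge k/2>0$. Thus some vector $u=u_{t_l}(z)\in V$ satisfies $u^TS(z)u<0$. This gives $\lambda_V(x)>\lambda$, a contradiction. ∎

**FACT A.3** [4, Theorem II.13]. *Let $G$ be an $l\times p$ matrix with independent standard normal entries, where $l\ge p$, and let $\tau>0$. Each of the events $\sigma_{\min}(G)<\sqrt l-\sqrt p-\tau$ and $\|G\|>\sqrt l+\sqrt p+\tau$ has probability at most $e^{-\tau^2/2}$.*

*Proof of Theorem 3.2.* If $k<128$, then $n<128r$ and $V=\mathbb R^n$ satisfies (3.1). Assume $k\ge128$. Put $p=\lfloor k/4\rfloor$ and $\beta=2e^{-k/32}$, so that $\beta<1/9$. Let $j$ be the least integer with $4^j\ge64r$.

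Let $\Delta(z)$ be the $k$th smallest singular value of $S(z)$. When $S(z)$ is nonsingular, call an $n\times p$ matrix $Y$ *good at* $z$ if

$$[2\Delta(z)]^{2j}\,Y^TS(z)^{-2j}Y\ge Y^TY, \tag{A.3}$$

and *bad at* $z$ otherwise.

First, fix $z$ and let $Y$ have independent standard normal entries. Let the columns of $Q$ be orthonormal eigenvectors for the $k$ eigenvalues of $S(z)$ of least modulus. The left side of (A.3) is at least $4^jY^TQQ^TY$. By Fact A.3 with $\tau=\sqrt k/4$, with probability at least $1-\beta$ we have

$$\sigma_{\min}(Q^TY)\ge\sqrt k/4,\qquad \|Y\|\le2\sqrt n.$$

Since $4^jk/16\ge4n$, the matrix $Y$ is then good at $z$.

Second, we show that a few such matrices serve for all $z$, using the double sampling argument of [18]. Draw $N$ independent copies of $Y$, and let $P$ be the probability that all of them are bad at some common point. Draw $N'=\lceil N/\beta\rceil$ further copies. By Markov's inequality, the following event has probability at least $P/2$: at some $z$ the first $N$ copies are bad, and at most $N+2\beta N'\le3\beta N'$ copies are bad in all.

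Multiply (A.3) by $(\det S)^{2j}$ and regard $\Delta$ as an extra variable. The condition then says that a $p\times p$ polynomial matrix of degree at most $2jn$ is positive semidefinite. This is decided by the signs of the $p$ coefficients of its characteristic polynomial, which have degree at most $2jn^2$. By Fact A.1, for fixed copies the set of bad ones takes at most $(300jn^3N/\beta)^{s+1}$ values as $z$ varies.

After a random permutation of the copies, a given set of at most $3\beta N'$ of them contains the first $N$ with probability at most $(3\beta)^N$. Using $3\beta\le\sqrt\beta$ and $k^3\le c/\beta$, we obtain

$$P\le2(3\beta)^N\left(300jn^3N/\beta\right)^{s+1}\le2\beta^{N/2-2(s+1)}\left(c\,jr^3N\right)^{s+1}.$$

This is less than one for some $N\le c_m\log(2r)$. So there are matrices $Y_1,\ldots,Y_N$ of rank $p$ such that at least one is good at each $z$ with $S(z)$ nonsingular.

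Third, put $d=\lceil sjn/p\rceil$. Then

$$(n-p)h(d+j)\le(n-p)e^{sj/d}h(d)<nh(d).$$

Counting coefficients, we find for each $l$ a nonzero polynomial vector $v_l$ of degree at most $d$ such that $S(z)^jv_l(z)$ lies in the range of $Y_l$ for all $z$. Let $V$ be spanned by the coefficient vectors of all the $v_l$. Then $\dim V\le Nh(d)$, which gives the stated bound.

Let $z$ be a point where $\det S$ and all $v_l$ are nonzero, and let $Y_l$ be good at $z$. Put $v=v_l(z)/\|v_l(z)\|$. Jensen's inequality and (A.3) give

$$\|S(z)v\|^{2j}\le\|S(z)^jv\|^2\le[2\Delta(z)]^{2j}.$$

Such points are dense. By continuity, the minimum of $\|S(z)v\|$ over unit vectors of $V$ is at most $2\Delta(z)$ for every $z$. Taking $z=(x,\mu)$ proves (3.1).

Finally, (3.1) gives $\lambda_V\ge\mu-(\lambda_i-\lambda_{i+k-1})$, that is,

$$3(\lambda_{i+k-1}-\lambda_V)\le\lambda_i-\lambda_V.$$

Using this for $i=1,k+1,\ldots,(\ell-1)k+1$ yields $3^\ell(\lambda_{\ell k}-\lambda_V)\le\lambda_1-\lambda_V$, which is (3.2). ∎

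The running time of the algorithm rests on two further facts.

**FACT A.4** [12]. *Let an integer matrix have a kernel of dimension $\rho\ge1$, and let $\Pi$ be the product of the norms of its nonzero rows. A nonzero integer kernel vector of norm at most $2^\rho\Pi^{1/\rho}$ can be found in polynomial time.*

Indeed, the integer kernel is a lattice of determinant at most $\Pi$, by Hadamard's inequality. One computes a basis from the Hermite normal form and takes the first vector after reduction.

**FACT A.5** [1, Chapters 11–14]. *Consider a first order formula over the reals in which the number of variables, the number of atoms, and the degrees are at most $K$, and whose integer coefficients have at most $b$ bits. In $F_0(K)b^c$ bit operations, with $F_0$ computable, one can find at most $F_0(K)$ algebraic points, of degree at most $F_0(K)$, which meet every connected component of the set it defines.*

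*Proof of Theorem 4.1.* Assume that the sample satisfies (2.3), and fix any $z$. By the choice of $w$, each $g_{t_l}(z+\tau w)$ is a nonzero polynomial in $\tau$. By (4.1), for small $\tau>0$ the matrices $S(z\pm\tau w)$ are nonsingular, and

$$\nu(z+\tau w)=\nu(z),\qquad \nu(z-\tau w)=\nu(z)+q(z).$$

Thus (2.3) gives, for every $z$,

$$|\widehat\nu_+(z)-\nu(z)|\le k/5,\qquad|\widehat q(z)-q(z)|\le2k/5. \tag{A.4}$$

(a) If $x\in X$ and $\lambda\ge\lambda_j(x)$, then $\nu(z)\le j-1$, so $z\in\Sigma$. If $z\in\Sigma$, then $\nu(z)<j+k$, so $\lambda_{j+k}(x)\le\lambda$. The last inequality persists on the closure of $\Sigma$. Since $X$ is compact, the minimum in Step 3 is attained, and (a) follows.

(b) The point $\widehat z$ maximizes $\widehat q$ over $\mathbb R^s$. By (A.4), $q(\widehat z)\ge\max_z q(z)-4k/5$.

(c) For $z\ne z^*$ near $z^*$, (A.4) gives $\widehat q(z)\le q(z^*)-3k/5<\widehat q(z^*)$. So $z^*$ is an isolated point of its level set, and $z^*\in Z$. Every point with $S(z)\ge0$ has $\lambda\ge\lambda_1(x)\ge\lambda^*$, which proves the claim.

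It remains to bound the running time. Clearing denominators only rescales $\lambda$, so assume that the data are integers. Put $D=\lceil(2/\eta)^a\rceil$ and $b_0=\log_2(1+\sum_{i=0}^m\|A_i\|)$. Let $b_t=b_0+\log_2\|u_t\|$, where $\|u_t\|$ is the norm of the list of coefficients of $u_t$.

Consider the linear system for $u_t$ in the proof of Theorem 2.1. By (A.1), each $u_i$ with $i>t$ contributes at most $2^sh(d_t)$ rows. Each such row contains every coefficient of $Su_i$ at most once and is otherwise zero, so its norm is at most $2^{b_i}$. The kernel has dimension at least $th(d_t)/2$. For $t>\eta n/2$, Fact A.4 therefore gives

$$b_t\le H+\frac{2^{s+1}}t\sum_{i>t}b_i,\qquad H=b_0+nh(D).$$

Since $2^{s+1}/(a-1)\le2/3$, downward induction with (A.2) yields $b_t\le3H(n/t)^a\le3HD$. Hence Step 1 takes time polynomial in $L$ and $h(D)$.

For Step 2, let $E$ be the sum of the degrees of the sampled polynomials. Search the integer grid with $0\le w_i\le E$ for $i\le m$ and $K\le w_s\le K+E$, where $K>E\sum_i\|A_i\|$ is an integer of polynomial length. All grid points satisfy (4.1). The product of the highest degree parts is a nonzero polynomial of degree $E$, so it does not vanish on the whole grid.

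The values $\widehat\nu_\pm(z)$ are determined by the signs of the coefficients of the $g_{t_l}(z+\tau w)$ as polynomials in $\tau$. These coefficients are polynomials in $z$ whose number and degrees are bounded in terms of $m$ and $n/k$. Fact A.5 therefore applies to the set of minimizers in Step 3 and to the level sets in Step 4.

Finally, for $z\in Z$, the condition $S(z)\ge0$ is tested by the signs of the coefficients of its characteristic polynomial. These are computed in polynomial time over a number field of bounded degree. ∎

*Proof of Theorem 5.1.* Put $\rho(x)=\sqrt{1+\|x\|^2}$ and $e(x)=(\rho,1,x_1,\ldots,x_m)^T$. The largest eigenvalue of $T(x)$ is $\rho(x)$, with eigenspace $e(x)\otimes\mathbb R^p$. This eigenspace meets $W$ in dimension at least $p-(p-k)=k$. Hence $\lambda_1=\lambda_k=\rho$.

We first choose $B$. Fix $1\le v\le\kappa^m$ and $0\le w\le(m+2)v$. Consider the pairs of subspaces

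$$Y\subset\mathbb R^p,\qquad U\subset\mathbb R^{m+2}\otimes Y,\qquad \dim Y=v,\quad\dim U=w.$$

They form a manifold of dimension at most $pv+(m+2)^2v^2$. For a given pair, $BU=0$ imposes $(p-k)w$ independent linear conditions on $B$. So for almost every $B$, no such pair satisfies $BU=0$ unless $(p-k)w\le pv+(m+2)^2v^2$. By the choice of $p$ and $k$, this inequality implies $w<v+v/\kappa$. Thus, for almost every $B$,

$$\dim\left[W\cap(\mathbb R^{m+2}\otimes Y)\right]<\left(1+\frac1\kappa\right)\dim Y\quad\text{whenever }1\le\dim Y\le\kappa^m. \tag{A.5}$$

Suppose now that $V\subset W$ has $\lambda_V\equiv\rho$ and $\dim V\le\kappa^m$. For every $x$, $V$ contains a nonzero vector $e(x)\otimes y$. Let $Y_0\subset\mathbb R^p$ be the projection of $V$ onto the second block of coordinates. Then $y\in Y_0$, so for every $x$ the map $y\mapsto B[e(x)\otimes y]$ fails to be injective on $Y_0$.

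The entries of this map lie in the ring $R=\mathbb R[x]\oplus\rho\,\mathbb R[x]$. This is an integral domain, since its elements are analytic functions on $\mathbb R^m$. The maximal minors vanish, so the map has a nonzero kernel vector over $R$. Write it as

$$y(x)=\sum_{l=1}^v\phi_l(x)y_l,\qquad1\le v\le\kappa^m,$$

where both the $\phi_l\in R$ and the $y_l\in Y_0$ are linearly independent over $\mathbb R$. Let $\Phi$ and $Y$ be their respective spans.

The vectors $e(x)\otimes y(x)$ lie in $W\cap(\mathbb R^{m+2}\otimes Y)$. Their span has the same dimension as the span of their coordinate functions, which contains $\Phi+x_i\Phi$ for each $i$. By (A.5),

$$\dim(\Phi+x_i\Phi)<v+v/\kappa,\qquad i=1,\ldots,m. \tag{A.6}$$

Order the monomials $x^\alpha\rho^b$, $b\in\{0,1\}$, first by $b$ and then lexicographically by $\alpha$. The leading monomials of the nonzero elements of $\Phi$ give sets of exponents $\Lambda_0,\Lambda_1\subset\mathbb Z^m$ with $|\Lambda_0|+|\Lambda_1|=v$.

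Let $\pi_i$ delete the $i$th coordinate. Multiplication by $x_i$ preserves the order, and it produces a new leading exponent on every line in direction $i$ which meets $\Lambda_b$. Hence

$$\dim(\Phi+x_i\Phi)\ge v+|\pi_i\Lambda_0|+|\pi_i\Lambda_1|.$$

The Loomis–Whitney inequality [13] states that $\prod_{i=1}^m|\pi_i\Lambda|\ge|\Lambda|^{m-1}$ for every nonempty finite $\Lambda\subset\mathbb Z^m$. If $|\Lambda|\le\kappa^m$, the average of $|\pi_i\Lambda|$ over $i$ is therefore at least $|\Lambda|^{1-1/m}\ge|\Lambda|/\kappa$. It follows that $\dim(\Phi+x_i\Phi)\ge v+v/\kappa$ for some $i$, contradicting (A.6). ∎
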